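# Sharp Asymptotic Power Bounds for Step-Stress Tests with Outliers in Short Unknown Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomalous failures in a life test may arrive in clusters, and recent density power divergence tests for step-stress experiments were assessed against outliers of this kind. This paper studies the best protection that any test can give. We consider one-sided tests on the stress slope in the two-stage exponential model with Type-I censoring, with the intercept in a compact interval. Up to half of the probability mass may be moved into $k$ time windows of length at most $w$. The values $k$ and $w$ are known, and the positions are not. The Z-type and Rao-type tests then have asymptotic size one. For tests that keep their level, we measure the loss of local power on the probit scale, letting first the sample size grow and then $r=k\sqrt w\to0$. Write $\rho=r\sqrt{\log(1/r)}$. At uncontaminated alternatives, the smallest loss is asymptotic to $\kappa_+\rho$, for every $k$. When the alternative may also be contaminated, it lies asymptotically between $2/\sqrt\pi$ and $\sqrt2$ times $(\kappa_++\kappa_-)\rho$, and the factor $2/\sqrt\pi$ is exact if $\log k/\log(1/r)\to\infty$. The constants $\kappa_\pm$ and the tests are explicit.

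## 1 Introduction

Step-stress accelerated life tests (SSALTs) shorten a reliability experiment by raising the stress on the surviving units at a planned time. The cumulative exposure model (Nelson, 1980) links the stages, and a log-linear relation links stress to mean life. Extrapolation to operating conditions rests on the slope of this relation, so tests on the slope should withstand anomalous failures.

The minimum density power divergence estimator (MDPDE) of Basu et al. (1998) was adapted to exact failure times under Type-I censoring by Jaenada, Millán and Pardo (2025). Jaenada, Millán and Pardo (2026), hereafter JMP, derived Z-type and Rao-type tests from it. Their simulations place all outliers in one time window, and show clear gains over likelihood tests. It is natural to ask how far such gains can be taken.

Some restriction on the outliers is necessary. If a fixed proportion of them can be placed anywhere, every contiguous alternative is eventually a contaminated null distribution, and its power cannot exceed the level. The asymptotic theory that grew from Huber (1965) therefore lets the proportion shrink like $N^{-1/2}$, where $N$ is the sample size (Rieder, 1978). The design of JMP suggests another restriction: the outliers may be numerous, but they occupy little time.

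In this paper we allow $k$ windows of length at most $w$ at unknown positions. We prove lower bounds on the loss of local power of all one-sided tests that keep their level, and we construct tests from moving sums of residuals. As $k\sqrt w\to0$, the two sets of bounds match, including the constant, at uncontaminated alternatives. This covers a single window. At contaminated alternatives they match when the windows are sufficiently numerous, and otherwise differ by a factor of at most $\sqrt{\pi/2}$.

The closest earlier work concerns $m$ Gaussian observations, $k$ of which have shifted means. Carpentier et al. (2021), for positive shifts, and Kotekal and Gao (2024), for arbitrary shifts, find the minimax risk of estimating the common mean up to constant factors. It is parametric for $k\le\sqrt m$. Our $k\sqrt w$ plays the role of $k/\sqrt m$, and we obtain the leading term of the cost inside that parametric range, where rates do not detect it. The underlying conflict between bias everywhere and variance at one point is studied by Bickel (1983), Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). The usual tools, a $\chi^2$ inequality and soft thresholding, give the factors $1$ and $\sqrt2$ at contaminated alternatives. The factor $2/\sqrt\pi$ requires improving on both.

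Section 2 describes the model and the behavior of the existing tests. Section 3 gives the lower bounds, and Section 4 the new tests. Section 5 evaluates the constants in the design of JMP, and Section 6 concludes. The main proofs are in the Appendix.

## 2 The step-stress model under window contamination

A total of $N$ units run at stress $x_1$ until $\tau_1$, and at stress $x_2>x_1$ until $\tau_2$. The mean life at stress $x_j$ is $\lambda_j=\exp(a_0+a_1x_j)$, and $\boldsymbol a=(a_0,a_1)$. The law $P_{\boldsymbol a}$ of an observed time $T$ has density
$$
f(t)=\begin{cases}\lambda_1^{-1}e^{-t/\lambda_1},&0<t\le\tau_1,\\ \lambda_2^{-1}e^{-\tau_1/\lambda_1-(t-\tau_1)/\lambda_2},&\tau_1<t<\tau_2,\end{cases}
$$
and its remaining mass is at $\tau_2$. Let $q_j$ be the probability of failure in stage $j$. The scores for $-\log\lambda_1$ and $-\log\lambda_2$ are
$$
u_1(t)=1\{t\le\tau_1\}-\frac{\min(t,\tau_1)}{\lambda_1},\qquad u_2(t)=1\{\tau_1<t<\tau_2\}-\frac{(t-\tau_1)_+}{\lambda_2}.
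$$
They are uncorrelated, with variances $q_1$ and $q_2$.

We test $H_0:a_1=d$ against $a_1<d$ at level $\alpha\in(0,1)$. The standardized efficient score is
$$
s=\sqrt{\mathcal I}\left(\frac{u_2}{q_2}-\frac{u_1}{q_1}\right),\qquad \mathcal I=\frac{q_1q_2}{q_1+q_2}.
$$
It has unit variance and is orthogonal to $1$ and to the nuisance score $u_1+u_2$. Define
$$
\kappa_\pm(\boldsymbol a)=\sup_{0<t<\tau_2}\left\{\pm s(t)\sqrt{f(t)}\right\}.
$$
Both are continuous in $\boldsymbol a$, and they are positive because $s(0+)<0<s(\tau_1+)$. Also $s(\tau_2)\ne0$, since
$$
\frac{\tau_1}{\lambda_1q_1}<e^{\tau_1/\lambda_1}<\frac{\tau_2-\tau_1}{\lambda_2q_2}.
$$
For the alternative $a_1>d$, replace $s$ by $-s$ throughout.

The observations are independent with law
$$
G(\boldsymbol a,\varepsilon,Q)=(1-\varepsilon)P_{\boldsymbol a}+\varepsilon Q,\qquad 0\le\varepsilon\le\tfrac12 .
$$
Here $Q$ is any distribution carried by a union of $k$ intervals in $(0,\tau_2)$, each of length at most $w$. Put
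$$
r=k\sqrt w,\qquad R=\log(1/r),\qquad \rho=r\sqrt R .
$$

Fix a compact segment $A_0$ of the line $a_1=d$ and an interior point $\boldsymbol a^*$ of it, and write $\kappa_\pm=\kappa_\pm(\boldsymbol a^*)$. For a fixed $\boldsymbol\ell=(\ell_0,\ell_1)$ with $\ell_1<0$, the contiguous alternatives are
$$
\boldsymbol a_{N,\varepsilon}=\boldsymbol a^*+\frac{\boldsymbol\ell}{\sqrt{N(1-\varepsilon)}},\qquad\text{with}\quad h=\sqrt{\mathcal I}\,(x_2-x_1)|\ell_1| .
$$
The scaling uses the expected number of uncontaminated units. Thus an experimenter who could identify the outliers would have optimal limiting power $\Phi(h-z_\alpha)$ for every $\varepsilon$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 1.** A sequence of tests $\varphi_N$, possibly randomized, is *valid* if
$$
\limsup_{N\to\infty}\ \sup_{\boldsymbol a\in A_0,\,\varepsilon,\,Q}\mathbb E_{G(\boldsymbol a,\varepsilon,Q)}\varphi_N\le\alpha .
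$$
The *losses* $D_{\rm cl}$ and $D_{\rm co}$, at clean and at contaminated alternatives, are defined by
$$
\begin{aligned}
\Phi(h-z_\alpha-D_{\rm cl})&=\sup_{\text{valid}}\ \liminf_{N\to\infty}\ \mathbb E_{P_{\boldsymbol a_{N,0}}}\varphi_N,\\
\Phi(h-z_\alpha-D_{\rm co})&=\sup_{\text{valid}}\ \liminf_{N\to\infty}\ \inf_{\varepsilon,Q}\mathbb E_{G(\boldsymbol a_{N,\varepsilon},\varepsilon,Q)}\varphi_N .
\end{aligned}
$$

A standard contiguity argument shows that no value of the MDPDE tuning parameter $\beta$ gives a valid test.

**Proposition 2.** *For every $\beta\ge0$, $k\ge1$ and $w>0$, the supremum over $(\varepsilon,Q)$ of the rejection probability under $G(\boldsymbol a^*,\varepsilon,Q)$ tends to one for the Z-type test of JMP, one-sided or two-sided, and for their Rao-type test.*

*Proof.* See Appendix.

## 3 Lower bounds on the loss of power

Let $Z$ be standard normal, $\|g\|^2=\mathbb E|g(Z)|^2$ and $L_z(x)=\exp(zx-z^2/2)$. For $\mu\ge0$, $L_\mu$ is the limiting likelihood ratio of a window whose count is raised by $\mu$ standard deviations. For complex $z$ it is the kernel of the transform of Bargmann (1961), and $\|L_z\|=e^{|z|^2/2}$.

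The next result shows that a very small signed mixture of larger clusters cancels much of the norm $e^{b^2/2}$ of a cluster of size $b$.

**Proposition 3.** *There is a constant $C$ such that, for all large $b$, some signed measure $\nu$ on $[b+1,\infty)$ satisfies*
$$
\int e^{(\mu-b)/2}\,d|\nu|(\mu)\le e^{-2\sqrt b/3},\qquad \Big\|L_b-\int L_\mu\,d\nu(\mu)\Big\|\le e^{\pi b^2/8+Cb}.
$$

*Proof.* See Appendix.

We place clusters at random positions, as in Ingster (1997), and split $\nu$ between two priors, as in Lepski et al. (1999). This gives the following bounds.

**Theorem 4.** *As $r\to0$, uniformly in $k\ge1$,*
$$
D_{\rm cl}\ge(1-o(1))\,\kappa_+\rho,\qquad D_{\rm co}\ge\Big(\frac2{\sqrt\pi}-o(1)\Big)(\kappa_++\kappa_-)\rho .
$$

*Proof.* See Appendix.

## 4 Window-type test statistics

The counterpart of Proposition 3 is a function with nearly the same mean as the soft threshold $(x-b)_+$. The norm of the soft threshold is $e^{-b^2/4+o(b^2)}$, and the new function brings the exponent arbitrarily close to $\pi/8$.

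**Proposition 5.** *Let $0<\delta<1$. There is a constant $C_\delta$ such that, for all large $B$ and with $b=(1+\delta)B$, the real $C^1$ function $g_B$ in (A.2) satisfies:*

1. *$|\mathbb Eg_B(\mu+Z)-(\mu-b)_+|\le1$ for all real $\mu$;*
2. *$|g_B'|\le e^{C_\delta B^2}$, and $x-g_B(x)\to b$ as $x\to\infty$;*
3. *$|g_B(x)|+|g_B'(x)|\le C_\delta\exp\{x^2/(4+\delta)-\pi B^2/8\}$ for all real $x$.*

*Proof.* See Appendix.

Fix $0<\delta<1$ and an integer $n\ge3$ such that
$$
\sqrt{n/(n-2)}\le1+\delta,\qquad (4+\delta)\sigma_n^2>4,\qquad\text{where }\sigma_n^2=1-1/n .
$$
Divide stage $j$ into $m_j=\lceil(n-2)(\tau_j-\tau_{j-1})/w\rceil$ equal cells, where $\tau_0=0$. Call the cells $I_1,\dots,I_m$ in time order, and let $I_0=\{\tau_2\}$. For small $w$ each cell is longer than $w/(n-1)$, so a window meets at most $n$ consecutive cells.

Let $N_i$ be the count in $I_i$, and put
$$
p_i(\boldsymbol a)=P_{\boldsymbol a}(I_i),\qquad c_i(\boldsymbol a)=p_i^{-1/2}\int_{I_i}s\,dP_{\boldsymbol a}.
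$$
The Cauchy–Schwarz inequality gives
$$
-(1+\delta)\kappa_-(\boldsymbol a)\sqrt w\le\sqrt n\,c_i\le(1+\delta)\kappa_+(\boldsymbol a)\sqrt w,\qquad i\ge1. \tag{1}
$$

The nuisance parameters are $a_0$ and the clean proportion $\omega=1-\varepsilon$. We estimate them by a sign fit in the manner of Brown and Mood (1951). On a grid of mesh $1/N$ in $[\frac12,1]\times A_0$, let $(\hat\omega,\hat{\boldsymbol a})$ be the first point for which
$$
\Big|\sum_{i\in\mathcal T}\operatorname{sign}\{N_i-N\omega p_i(\boldsymbol a)\}\Big|\le R\sqrt{m_1} \tag{2}
$$
holds for two sets $\mathcal T$: the first and the last $\lfloor m_1/3\rfloor$ cells of stage 1. If there is no such point, $H_0$ is not rejected. Define
$$
e_i=\frac{N_i-N\hat\omega p_i(\hat{\boldsymbol a})}{\sqrt{N\hat\omega p_i(\hat{\boldsymbol a})}},\qquad Y_i=\frac1{\sqrt n}\sum_{j=i-n+1}^{i}e_j,\qquad Y_i'=\frac1{\sqrt n}\sum_{j=i-n+1}^{i-1}e_j .
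$$
In the moving sums the indices run cyclically over $1,\dots,m$, so the censoring residual $e_0$ never enters them.

**Definition 6.** Given functions $g$ and $\chi$, let $\psi(x)=x-g(x)$. The *window-type statistic* is
$$
S=c_0e_0+\sqrt n\sum_{i=1}^mc_i\{\psi(Y_i)-\psi(Y_i')\}-\sqrt w\sum_{i=1}^m\chi(Y_i)-S_0 .
$$
Here $c_i=c_i(\hat{\boldsymbol a})$, and $S_0$ is the constant that centers $S$ when the $e_i$ are independent standard normal. The test rejects when
$$
S>z_\alpha+(1+\delta)^2\kappa_+(\hat{\boldsymbol a})\,rb .
$$
With $\vartheta(x)=\min(x_+,1)$, we use three choices of $g$, $\chi$, $b$ and a threshold $t$.

- **Test I.** Take $t=(2+\delta)\sqrt R$, $b=(1+2\delta)\sqrt R$, $g(x)=(x-t)_+$ and $\chi(x)=r^{-1/2}\vartheta(x-t)$.
- **Test II.** Take $t=b=(\sqrt2+\delta)\sqrt R$, $g(x)=(x-t)_+$ and $\chi=0$.
- **Test III.** With $B^2=4(1+\delta)R/\pi$ and $t_0=\sqrt{(2+\delta)R}$, take $t=b=\sigma_n(1+\delta)B$, $g(x)=\vartheta(x-t_0)\,\sigma_ng_B(x/\sigma_n)$ and $\chi=0$.

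Test II clips the moving sums. Test I adds a heavy penalty that is rarely triggered, and whose expectation offsets clusters too small to be detected reliably. Test III replaces clipping by the function of Proposition 5. None of the tests depends on $\boldsymbol a^*$, $\boldsymbol\ell$ or $\varepsilon$.

**Theorem 7.** *For each $\delta\in(0,1)$ there are $r_\delta,C_\delta'>0$ such that the following hold for $r\le r_\delta$.*

1. *Test I is valid. Its lower limiting power at $P_{\boldsymbol a_{N,0}}$ is at least*
$$\Phi\{h-z_\alpha-(1+\delta)^2\kappa_+rb\}-O(r).$$
2. *Test II is valid. The lower limit of its smallest power over $G(\boldsymbol a_{N,\varepsilon},\varepsilon,Q)$ is at least*
$$\Phi\{h-z_\alpha-(1+\delta)^2(\kappa_++\kappa_-)rb\}-O(r).$$
3. *If $k\ge r^{-C_\delta'}$, part 2 also holds for Test III, with its own value of $b$.*

*The constants in $O(r)$ do not depend on $k$ or $w$.*

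*Proof.* See Appendix.

Combining the two sets of bounds gives the main result.

**Theorem 8.** *Consider any sequence of pairs $(k,w)$.*

1. *If $r\to0$, then $D_{\rm cl}\sim\kappa_+\rho$ and*
$$
\frac2{\sqrt\pi}-o(1)\le\frac{D_{\rm co}}{(\kappa_++\kappa_-)\rho}\le\sqrt2+o(1).
$$
2. *If $r\to0$ and $\log k/\log(1/r)\to\infty$, then $D_{\rm co}\sim\dfrac2{\sqrt\pi}(\kappa_++\kappa_-)\rho$.*
3. *Each of $D_{\rm cl}$ and $D_{\rm co}$ tends to zero if and only if $k\sqrt w\to0$.*

*Proof.* Since $r=o(\rho)$, parts 1 and 2 follow from Theorems 4 and 7 on letting $\delta\to0$. Part 1 gives the "if" in part 3. Conversely, suppose that $r\ge r_0$ along a subsequence, with $r_0>0$ small. Both losses are nondecreasing in $w$, so we may reduce $w$ until $r=r_0$. Theorem 4 then bounds them below by a positive number independent of $k$. ∎

## 5 Numerical illustration

JMP simulate with $\tau_1=9$, $\tau_2=24.55$, $\lambda_1=e^{2.5}$ and $\lambda_2=e^{1.35}$, so that $q_1\approx0.522$ and $q_2\approx0.469$. Direct evaluation gives the following values.

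| Position of the window | $s\sqrt f$ |
|---|---|
| Just after the stress change | $\kappa_+\approx0.62$ |
| At the start of the test | $-\kappa_-\approx-0.27$ |
| In the window $(21.5,\,24.5)$ of JMP | $\approx-0.12$ |

In this design the least favorable short cluster under $H_0$ follows the stress change. Its weight is about five times that of an equally short late cluster, in absolute value. Late clusters lie where the density is low, so a few outliers already make them visible.

## 6 Conclusions

When outliers are confined to short windows, a one-sided test on the slope can keep its asymptotic level with up to half of the sample contaminated. The loss of power vanishes exactly when $k\sqrt w\to0$. We have found its leading term at clean alternatives for every $k$, and at contaminated alternatives for sufficiently many windows.

For fixed $k$ and contaminated alternatives we have not determined the constant, which lies between $2/\sqrt\pi\approx1.13$ and $\sqrt2\approx1.41$. The results are asymptotic, and we do not claim that the expansions are accurate for a window as long as that of JMP. Finite-sample calibration and optimal two-sided tests remain to be studied.

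## Appendix

In the proofs of Theorems 4 and 7, $r$ is small. Constants $c$, $C$ and $O(\cdot)$ may depend on $\delta$, $n$, $\alpha$, the design, $A_0$ and the alternative. They do not depend on $k$, $w$ or the contamination. Note that $\sqrt w\le r$.

### Proof of Proposition 2

Under $P_{\boldsymbol a^*}$, the expansions behind the null distributions in JMP show that the Z-type statistic equals $N^{-1/2}\sum_i\iota(T_i)+o_P(1)$. The Rao-type statistic is a positive multiple of its square, up to $o_P(1)$. Here $\iota$ has mean zero and variance one, and is proportional to the second coordinate of
$$
\boldsymbol J_\beta^{-1}(\boldsymbol uf^\beta-\mathbb E\,\boldsymbol uf^\beta),\qquad \boldsymbol J_\beta=\mathbb E\,\boldsymbol u\boldsymbol u^\top f^\beta,
$$
where $\boldsymbol u$ is the score for $\boldsymbol a$ and $f(\tau_2)$ denotes the censoring probability.

It follows that $\iota$ is orthogonal to the score for $a_0$, and hence to $(u_1+u_2)(t)-(u_1+u_2)(\tau_2)$. This function is positive on $(0,\tau_2)$ and zero at $\tau_2$. Moreover, $\iota$ cannot vanish on all of $(0,\tau_2)$, since it has mean zero and variance one. So $\iota$ takes both signs there, and it is piecewise continuous.

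Let $Q$ be $P_{\boldsymbol a^*}$ conditioned on an interval of length at most $w$ where $\iota$ has the sign that favors rejection, and take $\varepsilon=x/\sqrt N$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6 and Example 6.7), the Z-type statistic converges in law to $\mathcal N(x\int\iota\,dQ,1)$. The expansion of the Rao-type statistic persists by contiguity. Let $x\to\infty$. ∎

### Proof of Proposition 3

On the plane cut along $(-\infty,-B]$ and $[B,\infty)$, define with the principal root
$$
\Theta(z)=\int_0^z\sqrt{B^2-u^2}\,du,\qquad \Gamma=\{z:\operatorname{Re}z>0,\ \operatorname{Re}z^2=B^2/2\}.
$$
On the hyperbola $\Gamma$ we have $B^2-z^2=\bar z^2$. Hence $\Theta'(z)=\bar z$ there, and $d\operatorname{Re}\Theta=d|z|^2/2$ along $\Gamma$. Since $\Theta(B/\sqrt2)=B^2/4+\pi B^2/8$, this gives the first of the identities
$$
\operatorname{Re}\Theta(z)=\begin{cases}|z|^2/2+\pi B^2/8,&z\in\Gamma,\\ \pi B^2/4,&z\text{ on either side of }[B,\infty),\\ |\operatorname{Im}z^2|/2+O_B(\log|z|),&\operatorname{Re}z\ge0,\ |z|\to\infty.\end{cases} \tag{A.1}
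$$
The second holds because $\Theta'$ is purely imaginary on the cut. The third follows from $\Theta'(z)=\mp iz+O_B(1/|z|)$ for $\pm\operatorname{Im}z>0$.

Take $B=b+1$. Let $\Omega$ be the region to the right of $\Gamma$ with $[B,\infty)$ removed. For large $b$ it contains $b$, at distance at least one from $\Gamma$. Put
$$
F(z)=\frac{\exp\{\Theta(b)-\Theta(z)+b-z\}}{z-b}.
$$
By (A.1), for fixed real $x$ we have $|F(z)L_z(x)|\le\exp\{-|z|^2/2+O_{x,B}(|z|)\}$ at infinity in $\Omega$. Cauchy's formula therefore gives
$$
L_b(x)=\frac1{2\pi i}\int_{\partial\Omega}F(z)L_z(x)\,dz .
$$

The two sides of the cut contribute $\int L_\mu(x)\,d\nu(\mu)$, where $\nu$ has density $\pi^{-1}\operatorname{Im}F(\mu+i0)$. Its modulus is at most $\pi^{-1}e^{\Theta(b)-\Theta(B)}e^{b-\mu}$. Also
$$
\Theta(B)-\Theta(b)\ge\sqrt b\int_b^B\sqrt{B-u}\,du=2\sqrt b/3 .
$$
This proves the first bound.

On $\Gamma$, (A.1) and $\Theta(b)\le\pi B^2/4$ give
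$$
|F(z)|\,\|L_z\|\le\exp\{\pi B^2/8+b-\operatorname{Re}z\}.
$$
The integral $\int_\Gamma e^{-\operatorname{Re}z}|dz|$ is bounded in $B$, so Minkowski's inequality proves the second bound. ∎

### Proof of Theorem 4

Fix $0<\delta<1/4$ and write $P=P_{\boldsymbol a^*}$.

*Step 1: the windows.* Choose disjoint closed intervals $\mathcal J_+,\mathcal J_-\subset(0,\tau_2)\setminus\{\tau_1\}$ of positive length such that
$$
\pm s\sqrt f\ge(1-\delta)\kappa_\pm\ \text{ on }\mathcal J_\pm,\qquad \int_{\mathcal J_+\cup\mathcal J_-}s^2\,dP\le\tfrac12 .
$$
In each interval take $kJ$ disjoint windows of length $w$, with $J\ge c/(kw)$, and divide them into $k$ groups of $J$. For a window $W$, let $v_W=1_W/\sqrt{P(W)}$ and $c_W=\int sv_W\,dP$. The $v_W$ are orthonormal, and
$$
\sum_Wc_W^2\le\tfrac12,\qquad (1-2\delta)\kappa_\pm\sqrt w\le\pm c_W\le\kappa_\pm\sqrt w\quad(W\subset\mathcal J_\pm).
$$

*Step 2: the limit experiment.* The score in direction $\boldsymbol\ell$ is $hs+v_0$, where $v_0$ is a multiple of $u_1+u_2$. So $v_0$ is the score of a local sequence in $A_0$.

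Take $\mu_W\ge0$, at most $k$ of them nonzero. Contaminate this null sequence, or the alternative, by $\varepsilon\,dQ=N^{-1/2}\sum\mu_Wv_W\,dP$. The resulting density with respect to $P$ is $1+N^{-1/2}v+o(N^{-1/2})$, uniformly in $t$, where
$$
v=v_0+h's+\sum_W\mu_W\Big(v_W-\int v_W\,dP\Big)
$$
and $h'$ is $0$ or $h$. The experiment is thus locally asymptotically normal, with a finite-dimensional central sequence.

Let $\varphi_N$ be valid. Along a subsequence, $\varphi_N$ and the central sequence converge jointly in law under $P$. By Le Cam's third lemma, the rejection probabilities converge, for every $v$, to those of one test in the Gaussian shift experiment.

Realize that experiment by an isonormal process $X$ on $L^2(P)$. The test depends on $X$ only through centered functions, so the constants $\int v_W\,dP$ may be dropped from the shift. A translation of $X$ removes $v_0$. Put
$$
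\Delta=X(s),\qquad X_W=X(v_W),\qquad \Lambda=e^{h\Delta-h^2/2}.
$$
We obtain a function $\varphi$ of $X$, with values in $[0,1]$, such that for every allowed $\mu$
$$
\mathbb E\,\varphi\prod_WL_{\mu_W}(X_W)\le\alpha,\qquad \text{limiting power}=\mathbb E\,\varphi\Lambda\prod_We^{-h\mu_Wc_W}L_{\mu_W}(X_W).
$$

*Step 3: the priors.* Pair the $l$th group in $\mathcal J_+$ with the $l$th group in $\mathcal J_-$. Let $U_\pm$ be the uniform distributions on the windows of these two groups, and let $\mathbf 1_b$ be the unit mass at $b$. We define two measures on pairs $(W,\mu)$.

For $D_{\rm cl}$, take $b=\sqrt R$, $\nu=0$, $\Pi_0=(1-2\delta)U_+\otimes\mathbf 1_b$ and $\Pi_1=0$.

For $D_{\rm co}$, take $b=2(1-\delta)\sqrt{R/\pi}$ and $\nu=\nu^+-\nu^-$ from Proposition 3, and let
$$
\begin{aligned}
\Pi_0&=(1-2\delta)\{U_+\otimes(\mathbf 1_b+\nu^-)+U_-\otimes\nu^+\},\\
\Pi_1&=(1-2\delta)\{U_-\otimes(\mathbf 1_b+\nu^-)+U_+\otimes\nu^+\}.
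\end{aligned}
$$
In both cases
$$
\Big\|L_b-\int L_\mu\,d\nu\Big\|^2\le1/r,\qquad \int(1+\mu^2)\,d|\nu|=o(1).
$$

Let $d\widetilde\Pi_1=e^{h\mu c_W}d\Pi_1$. By the exponential moment of $|\nu|$, the masses of $\widetilde\Pi_1$ and $\Pi_1$ differ by $O(b\sqrt w)$. All these measures have mass at most $1-\delta$.

Independently for $l=1,\dots,k$, draw $(W,\mu)$ from $\Pi_0$ under the null and from $\widetilde\Pi_1$ under the alternative. With the remaining probability, leave the pair of groups clean. Averaging in Step 2 gives $\mathbb E\varphi M_0\le\alpha$, and bounds the power in Definition 1 by $\mathbb E\varphi\Lambda M_1$. Here $M_j=\prod_lM_{jl}$, with
$$
M_{0l}=1-|\Pi_0|+\int L_\mu(X_W)\,d\Pi_0,\qquad M_{1l}=1-|\widetilde\Pi_1|+\int L_\mu(X_W)\,d\Pi_1,
$$
and $|\cdot|$ denotes total mass. All factors are at least $\delta$.

Up to a constant $O(b\sqrt w)$, the difference $M_{1l}-M_{0l}$ is a sum of at most $2J$ independent centered terms. Each is the centered version of $\pm(1-2\delta)J^{-1}(L_b-\int L_\mu d\nu)(X_W)$. Hence
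$$
\mathbb E(\sqrt{M_{1l}}-\sqrt{M_{0l}})^2\le C\{1/(Jr)+b^2w\}.
$$
Since $\mathbb EM_{1l}=1+O(b\sqrt w)$, the same bound holds after normalizing $M_{1l}$ to have mean one. The squared Hellinger distance is subadditive over products, and $\mathbb EM_1=1+O(rb)$. Using $k/J\le Cr^2$, we obtain
$$
\mathbb E(\sqrt{M_1}-\sqrt{M_0})^2\le C\{k/(Jr)+r^2b^2\}=O(r).
$$

*Step 4: comparison with the score test.* Let $\eta=e^{hz_\alpha-h^2/2}$ and $\varphi^*=1\{\Delta>z_\alpha\}=1\{\Lambda>\eta\}$. The product $(\varphi-\varphi^*)(\Lambda M_1-\eta M_0)$ can be positive only if $\Lambda$ lies between $\eta$ and $\eta M_0/M_1$. On that event it is at most $\eta|M_1-M_0|$.

Given all the $X_W$, the variable $\Delta$ is normal with variance at least $1/2$. So the event has conditional probability at most $C\min\{1,|\log(M_1/M_0)|\}$. For $x,y>0$,
$$
|x-y|\min\{1,|\log(x/y)|\}\le6(\sqrt x-\sqrt y)^2 .
$$
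Together with Step 3, this gives
$$
\mathbb E\varphi\Lambda M_1\le\mathbb E\varphi^*\Lambda M_1-\eta(\mathbb E\varphi^*M_0-\alpha)+O(r).
$$

Let $\zeta_0$ and $\zeta_1$ denote $\sum\mu_Wc_W$ under the two priors. Then
$$
\mathbb E\varphi^*M_0=\mathbb E\Phi(\zeta_0-z_\alpha),\qquad \mathbb E\varphi^*\Lambda M_1=\mathbb E\Phi(h+\zeta_1-z_\alpha).
$$
We have $\mathbb E\zeta_j^2=O(r^2b^2)=O(r)$ and $\eta\Phi'(z_\alpha)=\Phi'(h-z_\alpha)$. By Taylor's formula, the power is at most
$$
\Phi(h-z_\alpha)-\Phi'(h-z_\alpha)(\mathbb E\zeta_0-\mathbb E\zeta_1)+O(r).
$$

In both cases $\mathbb E\zeta_0\ge\{(1-2\delta)^2-o(1)\}\kappa_+rb$. For $D_{\rm cl}$ we have $\zeta_1=0$, and for $D_{\rm co}$ we have $-\mathbb E\zeta_1\ge\{(1-2\delta)^2-o(1)\}\kappa_-rb$. Substitute the two values of $b$ and let $\delta\to0$. ∎

### Proof of Proposition 5

Keep $\Theta$ and $\Gamma$ from (A.1). With $\gamma=\delta/32$ and principal powers, put
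$$
\Psi(z)=z^2\{1-(1-z^2/B^2)^{-\gamma}\},\qquad H(z)=\exp\{-(1+\delta)\Theta(z)+\Psi(z)\},
$$
and define
$$
g_B(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{xz-z^2/2}H(z)\,\frac{dz}{z^2}. \tag{A.2}
$$
At infinity $\Psi(z)=z^2+o(|z|^2)$. By (A.1), between the imaginary axis and $\Gamma$,
$$
|e^{-z^2/2}H(z)|\le\exp\{-|z|^2/2+o(|z|^2)\}.
$$
This justifies differentiation under the integral and the changes of contour below. Conjugate symmetry shows that $g_B$ is real.

*Part 1.* By Fubini's theorem and the Laplace inversion formula for $(\mu-b)_+$,
$$
\mathbb Eg_B(\mu+Z)-(\mu-b)_+=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{\mu z}\,\frac{H(z)-e^{-bz}}{z^2}\,dz .
$$
Since $H(z)=e^{-bz}\{1+O(z^3)\}$, there is no pole at zero, and we move to the imaginary axis. There $\Theta(iy)$ is purely imaginary, and
$$
|\Theta(iy)-iBy|\le|y|^3/(6B),\qquad -\gamma y^4/B^2\le\Psi(iy)\le0 .
$$
Hence
$$
|H(iy)-e^{-iby}|\le\min\{2,\ |y|^3/(3B)+y^4/B^2\}.
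$$
By dominated convergence the integral tends to zero as $B\to\infty$, uniformly in $\mu$.

*Part 2.* In the same way,
$$
g_B(x)-\mathbb E(x-b+Z)_+=-\frac1{2\pi}\int e^{ixy}\,\frac{e^{y^2/2}H(iy)-e^{-iby-y^2/2}}{y^2}\,dy .
$$
The fraction is bounded for $|y|\le1$, uniformly in large $B$. Moreover,
$$
|e^{y^2/2}H(iy)|=\exp\{-y^2/2+y^2(1+y^2/B^2)^{-\gamma}\}\le\exp\{4^{1/\gamma}B^2-y^2/4\}.
$$
Differentiation gives the bound on $g_B'$, and the Riemann–Lebesgue lemma gives the limit.

*Part 3.* For $z\in\Gamma$, write $z^2=B^2ve^{i\phi}$, where $v\ge1/2$, $|\phi|<\pi/2$ and $\cos\phi=1/(2v)$. Then $1-z^2/B^2=ve^{-i\phi}$, so
$$
\frac{\operatorname{Re}\Psi(z)}{|z|^2}=\cos\phi-v^{-\gamma}\cos\{(1+\gamma)\phi\}\le\frac{\gamma\log v}{2v}+\pi\gamma\le\frac\delta8 .
$$
Let $u=\operatorname{Re}z$, so that $|z|^2=2u^2-B^2/2\ge u^2$. By (A.1),
$$
\begin{aligned}
\log|e^{xz-z^2/2}H(z)|&\le xu-(1+\delta/4)u^2-\pi B^2/8-\delta|z|^2/8\\
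&\le x^2/(4+\delta)-\pi B^2/8-\delta|z|^2/8 .
\end{aligned}
$$
Move the contour to $\Gamma$ in (A.2) and in its derivative. Since $|z|\ge1$ on $\Gamma$, integrating this bound proves part 3. ∎

### Proof of Theorem 7

*Step 1: properties of $g$ and $\chi$.* Let $K(x)$ be the sum of the Lipschitz constants of $g$ and $\chi$ on $[x-1,x+1]$. In all three tests, $\psi$ and $\chi$ have finite limits at $+\infty$. We claim that, for $\sigma\in\{1,\sigma_n\}$,
$$
K\le Cw^{-1/4},\qquad \mathbb EK(\sigma Z)+\mathbb EK(\sigma Z)^2\le Cr/R, \tag{A.3}
$$
$$
\mathbb Eg(x+\sigma Z)=(x-t)_++O(1)\quad\text{uniformly in }x\ge0. \tag{A.4}
$$

For Tests I and II, (A.4) is immediate. Their functions $K$ are bounded by $2r^{-1/2}1\{x\ge t-1\}$ and $1\{x\ge t-1\}$, respectively. So (A.3) follows from $r^{-1/2}\le w^{-1/4}$ and the normal tail bound.

For Test III, let $g_1(x)=\sigma_ng_B(x/\sigma_n)$. By Proposition 5(1), $g_1$ satisfies (A.4) with $\sigma=\sigma_n$ for all real $x$. A further Gaussian convolution gives the case $\sigma=1$. By Proposition 5(3),
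$$
|g_1(x)|+|g_1'(x)|\le Cr^{(1+\delta)/2}e^{c'x^2},\qquad c'=\frac1{(4+\delta)\sigma_n^2}<\frac14 .
$$
On $[0,t_0+1]$ this bound is at most $e^{-\delta R/4+O(\sqrt R)}$. If $x\ge0$ and $x+\sigma Z<0$, then $|x+\sigma Z|\le|Z|$. Therefore $\mathbb E|(g-g_1)(x+\sigma Z)|=o(1)$ uniformly in $x\ge0$, which proves (A.4).

The same bound gives $\mathbb EK(\sigma Z)^2=O(r^{1+\delta})$. Since $K$ vanishes below $t_0-1$, the Cauchy–Schwarz inequality gives $\mathbb EK(\sigma Z)=O(r^{1+\delta/2})$. Finally, Proposition 5(2) bounds $K$ by a fixed power of $1/r$. This is at most $\sqrt k\le w^{-1/4}$ once $C_\delta'$ is large enough.

*Step 2: limits of the counts.* Fix $k$ and $w$. Take any sequence of contaminated null laws or of contaminated alternatives, with clean proportions $\omega_N$. Let $\boldsymbol a_N^\circ$ be the null parameter with the same $\lambda_1$ as the true one. It lies in $A_0$ for large $N$.

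It suffices to treat subsequences along which $\boldsymbol a_N^\circ\to\boldsymbol a$, $\omega_N\to\omega$, the cells met by each window are fixed, and
$$
\frac{\sqrt N\,\varepsilon_NQ_N(I_i)}{\sqrt{\omega_Np_i}}\to\mu_i\in[0,\infty].
$$
Then $\mu_0=0$, and the support of $\mu$ is covered by $k$ runs of at most $n$ consecutive cells.

Let $e^\circ$ be the residuals at $(\omega_N,\boldsymbol a_N^\circ)$. The standardized outlier counts converge in probability to $\mu_i$. The standardized clean counts have limiting covariances $1\{i=j\}-\omega\sqrt{p_ip_j}$. Thus, jointly in $i$,
$$
e_i^\circ\ \xrightarrow{\mathcal L}\ \xi_i+\mu_i+\sqrt{p_i}\,\bar v_i-(1-\sqrt{1-\omega})\sqrt{p_i}\,\bar\xi .
$$
Here $\xi_0,\dots,\xi_m$ are independent standard normal, $\bar\xi=\sum\sqrt{p_j}\,\xi_j$, and $\bar v_i$ is the mean over $I_i$ of a score $v$. Under the null $v=0$. Under the alternative, $v$ is the multiple of $u_2$ with $\int sv\,dP_{\boldsymbol a}=h$, and it vanishes on stage 1. In either case write $h'=\int sv\,dP_{\boldsymbol a}$. Outside an event of probability $O(r)$, we have $|\bar\xi|\le\sqrt{2R}$.

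*Step 3: the nuisance estimates.* For $0\le x\le\sqrt{m_1}$, the sum $\sum_{\mathcal T}\operatorname{sign}(\xi_i+x/\sqrt{m_1})$ has mean between $cx\sqrt{m_1}$ and $Cx\sqrt{m_1}$. The symmetric statement holds for $-x$. By Hoeffding's inequality, the sum deviates from its mean by more than $R\sqrt{m_1}/2$ with probability at most $2e^{-R^2/8}$.

Only $kn=O(r\sqrt{m_1})$ cells are contaminated. Apply the preceding bounds with $|x|$ a multiple of $\sqrt R$, and again with $|x|$ a large multiple of $R$. For a suitable $C_1$, with limiting probability $1-O(r)$, both sets $\mathcal T$ satisfy
$$
\Big|\sum_{\mathcal T}\operatorname{sign}e_i^\circ\Big|\le R\sqrt{m_1},\qquad \pm\sum_{\mathcal T}\operatorname{sign}\Big(e_i^\circ\pm\frac{C_1R}{\sqrt{m_1}}\Big)>R\sqrt{m_1}. \tag{A.5}
$$
The grid point nearest to $(\omega_N,\boldsymbol a_N^\circ)$ gives the same signs as $e^\circ$ with probability tending to one. So on this event (2) has a solution.

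For any candidate $(\omega',\boldsymbol a')$, the function
$$
i\mapsto\log\frac{\omega'p_i(\boldsymbol a')}{\omega_Np_i(\boldsymbol a_N^\circ)}
$$
is affine on stage 1. On one of the two sets $\mathcal T$, it has constant sign and modulus at least a third of its maximum modulus. If that maximum exceeds a large multiple of $R/\sqrt N$, the second part of (A.5) shows that (2) fails. The slope of the affine function determines $\lambda_1'$, and its level then determines $\omega'$. Hence
$$
|(\hat\omega,\hat{\boldsymbol a})-(\omega_N,\boldsymbol a_N^\circ)|\le CR/\sqrt N .
$$

The statistic $S$ is continuous in the weights and in $e\in\mathbb R\times(-\infty,\infty]^m$. Let $\bar u_i$ be the mean of $u_1+u_2$ over $I_i$. Let $S^+$ and $S^-$ be the supremum and infimum of $S$, with weights $c_i(\boldsymbol a)$, over the vectors
$$
e_i=\xi_i+\mu_i+\sqrt{p_i}\,(\bar v_i+\theta_1+\theta_2\bar u_i),\qquad|\theta|\le CR. \tag{A.6}
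$$
The term in $\bar\xi$ has been absorbed into $\theta_1$. Put $x_{\boldsymbol a}=z_\alpha+(1+\delta)^2\kappa_+(\boldsymbol a)rb$. By the portmanteau theorem, every limit point of the rejection probability lies between
$$
\mathbb P(S^->x_{\boldsymbol a})-O(r)\qquad\text{and}\qquad\mathbb P(S^+\ge x_{\boldsymbol a})+O(r).
$$

The variables $S^\pm$ are continuous in $\mu\in[0,\infty]^m$. They have continuous distributions, because of the independent term $c_0\xi_0$. It is therefore enough to bound these probabilities uniformly over finite $\mu$.

*Step 4: a Gaussian expansion.* Write $S(e)=\sum_{i=0}^mc_ie_i-U(e)+\mathbb EU(\xi)$, where
$$
U(e)=\sum_{i=1}^m\big[\sqrt n\,c_i\{g(Y_i)-g(Y_i')\}+\sqrt w\,\chi(Y_i)\big].
$$
The function $U$ does not involve $e_0$. Let $K_i=K(Y_i)+K(Y_i')$, evaluated at $\xi+\mu$. At most $2kn$ of the moving sums meet the support of $\mu$, and $m\le C/w$. By (A.3),
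$$
\begin{aligned}
w\sum_i\mathbb EK_i&\le C(r/R+kw^{3/4})=O(r/R),\\
w\sum_i\mathbb EK_i^2&\le C(r+k\sqrt w)=O(r).
\end{aligned} \tag{A.7}
$$

In (A.6), each moving sum differs from its value at $\xi+\mu$ by $O(R\sqrt w)$, which is less than one. So $U$ changes by at most $V=CRw\sum K_i$, and $\mathbb EV=O(r)$.

The scores are Lipschitz on each cell, and $s$ is orthogonal to $1$ and $u_1+u_2$. Therefore
$$
\sum_ic_i^2=1+O(w^2),\qquad \sum_ic_i\sqrt{p_i}\,(\bar v_i+\theta_1+\theta_2\bar u_i)=h'+O(Rw^2).
$$
It follows that $S^\pm$ lie within $V+O(r)$ of $c_0\xi_0+\Delta-\widetilde U+h'+\Xi(\mu)$, where
$$
\Delta=\sum_{i\ge1}c_i\xi_i,\qquad \widetilde U=U(\xi+\mu)-\mathbb EU(\xi+\mu),\qquad \Xi(\mu)=\mathbb ES(\xi+\mu).
$$

We use the Gaussian covariance identity (see Houdré et al., 1998). For Lipschitz functions $F_1,F_2$ and an independent copy $\xi'$ of $\xi$, it states that
$$
\operatorname{Cov}\{F_1(\xi),F_2(\xi)\}=\int_0^1\mathbb E\big\langle\nabla F_1(\xi),\nabla F_2(y\xi+\sqrt{1-y^2}\,\xi')\big\rangle\,dy .
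$$
Since $|\partial_jU|\le C\sqrt w\sum_{i=j}^{j+n-1}K_i$, this identity, (1) and (A.7) give
$$
\mathbb E\widetilde U^2=O(r),\qquad |\mathbb E F(\Delta)\widetilde U|\le Cr\sup|F'|
$$
for every Lipschitz $F$.

Now integrate over $\xi_0$, which is independent of $(\Delta,\widetilde U,V)$. Its coefficient $c_0=s(\tau_2)\sqrt{p_0}$ is bounded away from zero on $A_0$. Apply Taylor's formula to
$$
\mathbb E\,\Phi\Big(\frac{\Delta-\widetilde U\pm V-x}{|c_0|}\Big),
$$
to first order in $V$ and to second order in $\widetilde U$. The bounds just proved show that it equals $\Phi(-x)+O(r)$, uniformly in $x$. Consequently
$$
\mathbb P(S^\pm>x_{\boldsymbol a})=\Phi\{h'+\Xi(\mu)-x_{\boldsymbol a}\}+O(r). \tag{A.8}
$$

*Step 5: the bias.* Let $\bar\mu_i$ and $\bar\mu_i'$ be the moving sums $Y_i$ and $Y_i'$ of the vector $\mu$. For $y\ge0$, set
$$
d_i(y)=\min(\bar\mu_i,y)-\min(\bar\mu_i',y)\ge0 .
$$
We claim that
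$$
\sum_id_i(y)\le ky. \tag{A.9}
$$
The terms vanish outside the support of $\mu$. Partition the support into at most $k$ sets, each within $n$ consecutive cells. If $i$ belongs to one of these sets, $\bar\mu_i'$ is at least $n^{-1/2}$ times the sum of $\mu$ over the earlier members of that set. By concavity of $\min(\cdot,y)$, the term $d_i(y)$ is at most the corresponding increment along the partial sums of that set. These increments add up to at most $y$, which proves (A.9).

Only the indices with $\bar\mu_i>0$ contribute to $\Xi(\mu)$, and there are at most $2kn$ of them. By (A.4),
$$
\Xi(\mu)=\sum_i\big[\sqrt n\,c_id_i(t)-\sqrt w\,\{\mathbb E\chi(\bar\mu_i+Z)-\mathbb E\chi(Z)\}\big]+O(r).
$$
For Tests II and III, (1) and (A.9) now give
$$
-(1+\delta)\kappa_-(\boldsymbol a)rb-O(r)\le\Xi(\mu)\le(1+\delta)\kappa_+(\boldsymbol a)rb+O(r). \tag{A.10}
$$

For Test I, the differences in braces are nonnegative, since $\chi$ is nondecreasing. If $\bar\mu_i\le b$, then $d_i(t)=d_i(b)$. These indices contribute at most $(1+\delta)\kappa_+(\boldsymbol a)rb$ in total. If $\bar\mu_i>b$, then
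$$
\mathbb E\chi(\bar\mu_i+Z)\ge r^{-1/2}\,\Phi\{-(1-\delta)\sqrt R-1\}=\exp\{(\delta-\delta^2/2)R+O(\sqrt R)\}.
$$
Since $\mathbb E\chi(Z)=o(1)$ and $d_i(t)\le t=O(\sqrt R)$, these indices contribute negatively. Hence the upper bound in (A.10) also holds for Test I.

*Step 6: level and power.* Under the null, (A.8) and the upper bound in (A.10) show that the limiting rejection probability is at most
$$
\Phi\{-z_\alpha-\delta\kappa_+(\boldsymbol a)rb\}+O(r).
$$
Since $b\to\infty$ and $\kappa_+$ is bounded below on $A_0$, this is at most $\alpha$ for small $r$. Each test is therefore valid.

Under the alternative, $\boldsymbol a=\boldsymbol a^*$ and $h'=h$. Part 1 follows from (A.8) and $\Xi(0)=0$. Parts 2 and 3 follow from (A.8) and the lower bound in (A.10). ∎
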